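# Coefficient-Wise Minimax Rates for Deep Generative Estimation of Spatially Varying Coefficients of Unequal Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeon, Scheffler and Guhaniyogi proved that GeoVAE, their variational auto-encoder for spatially varying coefficient models, is consistent under an eigenvalue condition on the design. With spline bases, that condition fails whenever a covariate is a fixed function of location. We remove it and find the optimal rates. For every design, a penalized multilevel GeoVAE is within a logarithmic factor of the minimax risk, and it is uniformly consistent whenever any estimator is. For Matérn-type covariates, we let each coefficient have its own smoothness $s_k$ and each covariate its own regularity $\rho_k$, with $\rho_0=\infty$ for the intercept. Slope $j$ is uniformly consistently estimable if and only if $\rho_j\le\min\{s_k:\rho_k>s_k\}$. We determine its minimax risk up to constants when its covariate has no zero or the slope is at least as smooth as the intercept. The rate is governed by a cascade of cancellations among the coefficients. Its exponent can involve a product of as many factors as there are covariates, and critical cases give iterated logarithms.

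## 1 Introduction

A spatially varying coefficient model lets the effect of each predictor change across a study region (Gelfand et al., 2003). At locations $u_1,\dots,u_N$ in $\mathcal D=[0,1]^d$, one observes

$$y_i=\sum_{k=0}^J x_k(u_i)\beta_k(u_i)+\epsilon_i,\qquad \epsilon_i\overset{\rm iid}{\sim}N(0,\tau^2),\tag{1}$$

where $x_0\equiv1$ and $J\ge1$. The surfaces need not be equally smooth: $\beta_k$ lies in the Sobolev space $H^{s_k}=H^{s_k}(\mathcal D)$, with $s_k>d/2$.

Jeon, Scheffler and Guhaniyogi (2026) designed GeoVAE for this setting, giving each coefficient its own encoder and decoder. Their main result, Theorem 3.1 of that paper, says that the integrated squared error of each estimated slope tends to zero in probability. It gives no rate, and it is proved for a reduced network with known $\tau^2$. It also requires the eigenvalues of the normalized Gram matrix to stay between two positive constants (their Assumption 4).

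That requirement suits covariates drawn afresh at each site. Elevation or temperature, however, is nearly constant over a small neighborhood, and is therefore locally collinear with the intercept and with every other such covariate. We ask which surfaces can then be recovered, and how fast.

### 1.1 Existing Approaches

Standard rate theory for varying coefficients assumes that the covariates remain nondegenerate given the index. Examples are Fan and Zhang (1999), who treat unequal smoothness, Klopp and Pensky (2015), Mu, Wang and Wang (2018), and Guhaniyogi et al. (2022). Phillips, Li and Gao (2017) study a related local degeneracy for kernel estimators with integrated time series regressors.

The spatial confounding literature mostly concerns constant slopes. Paciorek (2010) stressed that the covariate should vary on a finer scale than the confounder. Dupont, Wood and Augustin (2022) and Gilbert, Ogburn and Datta (2023) prove consistency when the covariate has a nonspatial component. For continuous covariates, Bolin and Wallin (2024) and Datta and Stein (2025) relate consistency to relative smoothness, and Huang (2026) derives a minimax rate in a spectral model. These results do not cover several varying slopes, each of which can imitate part of another's effect.

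It is also known that linear estimators are nearly minimax in Gaussian problems over ellipsoids (Donoho, 1994; Juditsky and Nemirovski, 2018). Pathak, Wainwright and Xiao (2024) characterize the risk up to constants by an optimization over covariance matrices. Theorem 3.2 below is a version of this principle in terms of singular values. Our main work is to evaluate those singular values for model (1).

### 1.2 Our Contribution

**(A) Consistency without a design condition.** We add a roughness penalty to the GeoVAE objective and combine fits across penalty levels. For arbitrary locations and covariates, the resulting estimator is uniformly consistent whenever any estimator is.

**(B) Exact rates under unequal smoothness.** For Matérn-type covariates, a finite recursion in $(s_k,\rho_k)_{k\le J}$ gives matching upper and lower bounds, with no logarithmic gap. The estimator does not use the $\rho_k$. One case, involving zeros of the target covariate, is left without an exact exponent.

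**(C) A necessary and sufficient condition.** For these covariates we decide which coefficients can be estimated consistently, for all smoothness values and regardless of zeros.

**(D) The full network.** The shared encoder is included, $\tau^2$ is unknown, the weights need not be bounded, and one Monte Carlo draw suffices. Training accuracy is required only for a convex subproblem.

Section 2 defines the estimator, Section 3 states the results, and Section 4 works through examples. Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Model and Basis Representation

Let $\mathcal H=\prod_{k=0}^JH^{s_k}$, with $\|g\|_{\mathcal H}^2=\sum_k\|g_k\|_{H^{s_k}}^2$. Put

$$F_g=\sum_kx_kg_k,\qquad Xg=(F_g(u_i))_{i\le N},$$

so that $y=X\beta+\epsilon$. We write $\|\cdot\|$ for the $L^2(\mathcal D)$ norm and $|\cdot|$ for the Euclidean norm.

Given $K_k$ basis functions for surface $k$, a stacked coefficient vector $\alpha$ determines a tuple of surfaces $g_\alpha$. The design matrix $\mathbf D$ is defined by $\mathbf D\alpha=Xg_\alpha$. Except in Proposition 3.1, surface $k$ uses the basis $\Gamma_k(\cdot,u_i)$, $i\le N$, where $\Gamma_k$ is the reproducing kernel of $H^{s_k}$. For the norm induced by restriction from $\mathbb R^d$, this is a Matérn kernel. Let $\mathbf G=XX^*$, the matrix with entries $\sum_kx_k(u_i)x_k(u_{i'})\Gamma_k(u_i,u_{i'})$.

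### 2.2 Penalized Variational Objective

In GeoVAE, coefficient-specific encoders and a shared encoder turn $y$ into random latent codes. Given the codes, the decoders draw $\alpha$ from a Gaussian law with diagonal covariance. Its means and log-variances are affine functions of the decoders' last hidden layers. We call these affine maps the *output heads*.

For $\lambda\ge0$, define

$$\mathcal J_\lambda(g)=|y-Xg|^2+\lambda\|g\|_{\mathcal H}^2 .$$

The training objective is $(2\tilde\tau^2)^{-1}E_\alpha\mathcal J_\lambda(g_\alpha)$ plus Kullback–Leibler terms that involve only the encoders. Here $E_\alpha$ averages over network draws, and $\tilde\tau^2$ is any working variance. The choice $\lambda=0$ gives the objective of Jeon et al. A *fit* is the average of $M\ge1$ draws of $g_\alpha$ from the trained network.

The *training gap* is

$$\Delta=E_\alpha\mathcal J_\lambda(g_\alpha)-\inf_{\text{output heads}}E_\alpha\mathcal J_\lambda(g_\alpha),\tag{2}$$

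with all other parameters held at their trained values. This minimization is convex. Given the codes, its criterion is a convex quadratic in the means plus a nonnegative combination of exponentials of the log-variances.

### 2.3 Multilevel Estimation of the Coefficient Surfaces

Fix a target $j\in\{0,\dots,J\}$. For $l\ge0$, let $\hat\beta^{(l)}$ be the fit with $\lambda=2^l$, and let $\Delta_l$ be its training gap. Set

$$\|g\|_l^2=\|g\|_{\mathcal H}^2+2^{-l}|Xg|^2 .$$

The map $g\mapsto g_j$ from $(\mathcal H,\|\cdot\|_l)$ to $L^2$ is compact. Denote its singular values by $\sigma_{l,1}\ge\sigma_{l,2}\ge\cdots$ and its left singular functions by $\phi_{l,m}$. Equivalently, $(\sigma_{l,m}^2,\phi_{l,m})$ are the eigenpairs of the kriging covariance

$$\Gamma_j(u,v)-\mathbf k(u)^\top(\mathbf G+2^lI)^{-1}\mathbf k(v),\qquad \mathbf k(u)=\big(x_j(u_i)\Gamma_j(u,u_i)\big)_{i\le N}.$$

They do not depend on $y$.

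Let $P_l$ be the orthogonal projection in $L^2$ onto the span of $\{\phi_{i,m}:i\le l,\ m<2^i\}$. In particular, $P_0=0$. With $L=\lceil\log_2(2+\operatorname{tr}\mathbf G)\rceil$, the *multilevel GeoVAE* estimator is

$$\hat\beta_j=\sum_{l=0}^{L-1}(P_{l+1}-P_l)\hat\beta^{(l)}_j .\tag{3}$$

For bounded covariates it uses $O(\log N)$ fits.

## 3 Theoretical Study

### 3.1 Notations

Fix $R>0$. Conditionally on the locations and covariates, define

$$\mathcal R_{N,j}=\inf_{\tilde\beta_j}\sup_{\|\beta\|_{\mathcal H}\le R}E\|\tilde\beta_j-\beta_j\|^2,\qquad \hat{\mathcal R}_{N,j}=\sup_{\|\beta\|_{\mathcal H}\le R}E\|\hat\beta_j-\beta_j\|^2 .$$

The infimum runs over all estimators. Because the supremum is taken given the covariates, the surfaces may be confounded with them in any way.

Covariate $k\ge1$ will have a regularity $\rho_k\in(0,\infty)$, and we set $\rho_0=\infty$. Let

$$\mathcal S=\{s_0,\dots,s_J\},\qquad s^*=\min\{s_k:\rho_k>s_k\}.$$

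In increasing order of $s_k$, define

$$\gamma_k=\max_{t\in\mathcal S,\ t\le s_k}\Big(1-\frac{\rho_k}{t}\Big)_+\bar\gamma_t,\qquad \bar\gamma_t=\min\big(\{1\}\cup\{\gamma_i:s_i<t\}\big).\tag{4}$$

With $2/0=\infty$, the rate index of coefficient $j$ is

$$\kappa_j=\max\Big\{2+\frac d{s_j},\ \max_{p\ne j}\Big(\frac2{\gamma_j\vee\gamma_p}+\frac d{s_j\vee s_p}\Big)\Big\}.\tag{5}$$

The critical cases need a refinement of (4). For $a,\eta\in(0,1]$, let

$$\omega_{\rho,t}(a)=\begin{cases}a^{1-\rho/t},&\rho<t,\\ \{\log(e/a)\}^{-1/2},&\rho=t,\\ 1,&\rho>t,\end{cases}$$

$$A_k(\eta)=\min_{t\in\mathcal S,\ t\le s_k}\omega_{\rho_k,t}\big(\bar A_t(\eta)\big),\qquad \bar A_t(\eta)=\max\big(\{\eta\}\cup\{A_i(\eta):s_i<t\}\big).\tag{6}$$

Thus $\gamma_0=0$ and $A_0\equiv1$.

The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $N$ or on the scales and functions being quantified over. Under Assumption 3 they may depend on the realized covariate fields.

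### 3.2 Assumptions

**Assumption 1 (Training accuracy).** There is a constant $\bar\Delta$ such that $E\Delta_l\le2^l\bar\Delta$ for every fit used and every $\|\beta\|_{\mathcal H}\le R$.

**Assumption 2 (Locations).** The $u_i$ are i.i.d. with a density bounded above and away from zero on $\mathcal D$. Locations, covariate fields and errors are independent.

**Assumption 3 (Covariate fields).** For $k\ge1$, $x_k=\Psi_k(z_k)$, where $\Psi_k\in C^\infty(\mathbb R)$ has a nowhere vanishing derivative. The field $(z_1,\dots,z_J)$ on $\mathbb R^d$ is centered, stationary and Gaussian, with continuous paths. Its spectral density matrix satisfies, for constants $c,C>0$,

$$c\Lambda(\xi)\preceq S(\xi)\preceq C\Lambda(\xi),\qquad\Lambda(\xi)=\operatorname{diag}\{(1+|\xi|^2)^{-\rho_k-d/2}\}_{k=1}^J.$$

Assumption 1 asks for a smaller optimization error than the $o(N)$ allowed by Jeon et al., but only in the convex problem (2). Assumption 3 covers independent Matérn fields with smoothness parameters $\rho_k$. It also covers the parsimonious multivariate Matérn model of Gneiting, Kleiber and Schlather (2010) with a nonsingular base correlation matrix, and shifted or log-Gaussian versions of both. Only one realization is observed, and only at the sample locations.

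### 3.3 Main Results

We first describe the scope of the eigenvalue condition for the unpenalized method.

**Proposition 3.1.** *Let $\tilde\beta$ be a fit with $\lambda=0$, using nonrandom bases with spans $\mathcal V_k$.*

*(a) Let $\mu_j$ be the infimum of $|Xg|^2/(N\|g_j\|^2)$ over $g\in\prod_k\mathcal V_k$ with $g_j\ne0$. If $\mu_j>0$, then every $g\in\prod_k\mathcal V_k$ satisfies*

$$E\|\tilde\beta_j-g_j\|^2\le\frac3{N\mu_j}\big\{|X(\beta-g)|^2+\tau^2K_j+E\Delta\big\}.$$

*(b) Under Assumption 2, let $x_1$ be a fixed bounded function with $\|x_1\|>0$. Suppose $1\in\mathcal V_1$ and $\inf_{f\in\mathcal V_0}\|x_1-f\|\to0$, as holds for B-splines with shrinking mesh. Then $\lambda_{\min}(\mathbf D^\top\mathbf D)/\lambda_{\max}(\mathbf D^\top\mathbf D)\to0$ in probability.*

Part (a) is the usual series bound. Take orthonormal bases with $K_k\asymp N^{d/(2s_k+d)}$. Under the design and approximation conditions of Jeon et al., part (a) strengthens their conclusion to a risk of order at most $\max_kN^{-2s_k/(2s_k+d)}+E\Delta/N$. Part (b) shows that their eigenvalue condition excludes fixed covariate fields for such bases. The next theorem has no design condition.

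**Theorem 3.2 (Arbitrary designs).** *Let $\sigma_l=\sigma_{l,2^l}$. Under Assumption 1, for every $N$ and all locations and covariate values,*

$$\frac{(R\wedge\tau)^2}7\sup_{l\ge0}\sigma_l^2\ \le\ \mathcal R_{N,j}\ \le\ \hat{\mathcal R}_{N,j}\ \le\ 2(R^2+2\tau^2+\bar\Delta)\sum_{l=0}^L\sigma_l^2 .\tag{7}$$

*Moreover, $\hat{\mathcal R}_{N,j}\le C\,\mathcal R_{N,j}\log(e+1/\mathcal R_{N,j})$, with $C$ independent of the design. Hence $\hat{\mathcal R}_{N,j}\to0$ if and only if $\mathcal R_{N,j}\to0$.*

Our main theorem evaluates these risks.

**Theorem 3.3 (Threshold and exact rates).** *Let $s_0,\dots,s_J>d/2$ and $\rho_1,\dots,\rho_J>0$ be arbitrary. Under Assumptions 1–3, the following hold almost surely as $N\to\infty$.*

*(i) For a slope $j\ge1$, $\hat{\mathcal R}_{N,j}\to0$ if $\rho_j\le s^*$, and $\mathcal R_{N,j}\gtrsim1$ otherwise. The same alternative holds for the intercept, with the condition $\max_{k\ge1}\rho_k\le s^*$.*

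*(ii) If $\kappa_j<\infty$, then $\mathcal R_{N,j}\gtrsim N^{-2/\kappa_j}$. Suppose in addition that $x_j$ has no zero on $\mathcal D$, or that some $p\ne j$ has $s_p\le s_j$ and $\gamma_p\le\gamma_j$. Then*

$$\mathcal R_{N,j}\asymp\hat{\mathcal R}_{N,j}\asymp N^{-2/\kappa_j}.$$

*Without either condition, $\hat{\mathcal R}_{N,j}\lesssim N^{-2/(2/\gamma_j+d/s_j)}$ whenever $\gamma_j>0$.*

*(iii) If $\kappa_j=\infty$, then*

$$\mathcal R_{N,j}\asymp\max_{p\ne j}\big\{A_j(N^{-1/2})\wedge A_p(N^{-1/2})\big\}^2,$$

*and the single fit $\hat\beta_j^{(l)}$ with $2^l\asymp\sqrt N$ attains this order.*

The additional condition in (ii) always holds for the intercept and for positive covariates. Taking $p=0$ shows that it also holds for every slope with $s_j\ge s_0$.

To interpret (4), consider a perturbation of $\beta_j$. Another coefficient can cancel its effect on the mean, down to a scale limited by that coefficient's smoothness. A less smooth coefficient can then cancel most of what remains. Each correction is multiplied by its own covariate and so creates a new, smaller error at fine scales. Lemma A.5 constructs this cascade, and Lemma A.4 shows that no perturbation is hidden more effectively.

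## 4 Illustrative Cases

**Case 1: The intercept is least smooth.** If $s_0=\min_ks_k$ and $\rho_j<s_0$, the cascade has one step, and $\kappa_j=2s_0/(s_0-\rho_j)+d/s_j$. The classical index $2+d/s_j$ is the limit as $\rho_j\downarrow0$.

**Case 2: A cascade through every covariate.** If $\rho_1<s_1\le\rho_2<s_2\le\dots\le\rho_J<s_J=s_0$, then

$$\kappa_J=2\prod_{k=1}^J\frac{s_k}{s_k-\rho_k}+\frac d{s_J}.$$

For example, $d=2$, $(s_0,s_1,s_2)=(4,2,4)$ and $(\rho_1,\rho_2)=(1/2,5/2)$ give $\mathcal R_{N,2}\asymp N^{-36/137}$. This cannot be deduced by assigning all surfaces the common smoothness $\min_ks_k=2$, since $\beta_2$ is not consistently estimable over that larger class.

**Case 3: Dependence on another covariate.** In the same example, change $\rho_1$ to $5/2$. Then $s^*=2<\rho_2$, and $\beta_2$ is no longer consistently estimable, although the assumptions on $\beta_2$ and $x_2$ are unchanged.

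**Case 4: Iterated logarithms.** If $s_1<\dots<s_J\le s_0$ and $\rho_k=s_k$ for all $k\ge1$, then $\mathcal R_{N,k}\asymp1/\log_{(k)}N$, where $\log_{(k)}$ is the $k$-fold iterated logarithm.

**Case 5: A rough slope.** Let $J=1$, $x_1>0$ and $\rho_1<s_1<s_0$. The slope has the classical risk $N^{-2s_1/(2s_1+d)}$ exactly when $2\rho_1/(s_1-\rho_1)\le d/s_1-d/s_0$.

## 5 Conclusion and Future Work

The eigenvalue condition can be removed from the consistency theory of GeoVAE by penalizing the objective and combining fits. For Matérn-type covariates, the accuracy attainable for one surface depends on the other surfaces and covariates through (4)–(6).

Three limitations remain. First, when $\kappa_j<\infty$ and neither condition in Theorem 3.3(ii) holds, we only bracket the exponent, although (3) is still within a logarithm of optimal. Second, the estimator uses the $s_k$ and works with $N\times N$ matrices, so we make no claim about scalability. Third, the results concern point estimation. By Lemma A.1, accurate training concentrates the network draws at a penalized least squares solution, so their spread should not be read as calibrated uncertainty.

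## Appendix

### A.1 Auxiliary Results

Fix an integer $q$ larger than every $s_k$ and every $\rho_k+d/2$ with $k\ge1$. Scales $h,h'$ range over $\{1,\frac12,\frac14,\dots\}$. An $h$-cube is a dyadic subcube of $\mathcal D$ of side $h$, and $|Q|$ is the volume of a cube $Q$. Let $\Pi_h$ be the $L^2$ projection onto functions that are polynomials of degree below $q$ on each $h$-cube. Define

$$\mathcal K(f,h)=\inf_{v\in H^q}\big\{\|f-v\|+h^q\|v\|_{H^q}\big\}.$$

This is subadditive in $f$. It satisfies $h^q\|f\|\le\mathcal K(f,h)\le\|f\|$, and $\mathcal K(f,h)\le\mathcal K(f,h')\le(h'/h)^q\mathcal K(f,h)$ for $h\le h'$. The Bramble–Hilbert lemma and real interpolation (Brenner and Scott, 2008, Chapters 4 and 14) give

$$\|f-\Pi_hf\|\lesssim\mathcal K(f,h),\qquad\sum_hh^{-2s}\mathcal K(f,h)^2\asymp\|f\|_{H^s}^2\quad(0<s<q).\tag{8}$$

Summing a geometric series gives, for finite $\rho$,

$$\sum_{h\ge a^{1/t}}h^{2(\rho-t)}\asymp\omega_{\rho,t}(a)^{-2}.\tag{9}$$

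Fix $\varphi\in C_c^\infty((0,1)^d)$ with $\|\varphi\|=1$, orthogonal to polynomials of degree below $2q$. Let $\varphi_I$ be its $L^2$-normalized copy on a cube $I$. A linear combination $v$ of such copies over $h$-cubes satisfies

$$\|v\|_{H^t(\mathbb R^d)}\lesssim h^{-t}\|v\|,\qquad0\le t\le q.\tag{10}$$

For $t=q$ this follows from the disjoint supports, and the other cases follow by interpolation.

We use Dudley's entropy bound and three concentration inequalities. For the Gaussian results see Giné and Nickl (2016), and for the last see Tropp (2012).

- A centered Gaussian element $Z$ of a separable Banach space satisfies $P(\|Z\|>E\|Z\|+t)\le e^{-t^2/(2v)}$, where $v$ is the largest variance of a linear functional of norm one.
- Let $W$ be a centered Gaussian vector whose covariance has bounded operator norm, and let the symmetric matrix $B$ have norm at most one and rank at most $2m$. Then $P(|W^\top BW-EW^\top BW|>\theta m)\le2e^{-c\theta^2m}$ for $0<\theta\le1$.
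- Consider independent positive semidefinite $m\times m$ matrices of norm at most $b$ whose means sum to the identity. Their sum has spectrum in $[1/2,3/2]$ with probability at least $1-2me^{-1/(10b)}$.

**Lemma A.1 (Training gap).** *Let $\check\beta$ minimize $\mathcal J_\lambda$ over the span of the bases. Given the data and the trained network, a fit $\tilde\beta$ satisfies*

$$E\big\{|X(\tilde\beta-\check\beta)|^2+\lambda\|\tilde\beta-\check\beta\|_{\mathcal H}^2\big\}\le\Delta .$$

*For the kernel bases and $\lambda>0$, $\check\beta=(\lambda+X^*X)^{-1}X^*y$.*

*Proof.* Set the head weights to zero and the mean biases to a coefficient vector of $\check\beta$, and let the log-variance biases tend to $-\infty$. This shows that the infimum in (2) equals $\mathcal J_\lambda(\check\beta)$. On the span,

$$\mathcal J_\lambda(g)-\mathcal J_\lambda(\check\beta)=|X(g-\check\beta)|^2+\lambda\|g-\check\beta\|_{\mathcal H}^2 .$$

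The claim therefore holds with equality for one draw, and by convexity it holds for an average. Finally, the minimizer over all of $\mathcal H$ is $(\lambda+X^*X)^{-1}X^*y=X^*(\lambda+\mathbf G)^{-1}y$, which lies in the span of the kernel bases. ∎

**Lemma A.2 (Multiplication and separation).** *Under Assumption 3, almost surely, the following hold for every $k\ge1$ and $\Phi\in C^\infty(\mathbb R)$, uniformly in $h$ and in $f,g_0,\dots,g_J\in L^2$:*

$$\mathcal K(\Phi(z_k)f,h)\lesssim\mathcal K(f,h)+h^{\rho_k}\|f\|,\tag{11}$$

$$\sum_{k\ge1}h^{\rho_k}\|g_k\|\lesssim\|F_g\|+\sum_{k\ge0}\mathcal K(g_k,h).\tag{12}$$

*The constant in (11) may depend on $\Phi$.*

*Proof.* Both bounds are immediate at any fixed scale, so let $h=2^{-n}$ with $n$ large. Let $h_2$ and $h_4$ be the smallest scales that are at least $n^2h$ and $n^4h$, respectively. Let $D_h$ be the identity minus the projection onto piecewise polynomials of degree below $2q$ on $h$-cubes.

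*Step 1: upper bounds on the paths.* Let $z_{k,h}$ be the part of $z_k$ with frequencies $|\xi|\le1/h$, and put

$$e_k=|z_k-z_{k,h}|+h^q\sum_{|\mu|=q}|\partial^\mu z_{k,h}|.$$

Let $Z$ be either $h^{-\rho_k}(z_k-z_{k,h})$ or $h^{q-\rho_k}\partial^\mu z_{k,h}$ with $|\mu|=q$. By Assumption 3, $Z$ has bounded variance and spectral density $O(h^d)$. Also $E\{Z(u)-Z(v)\}^2\lesssim(|u-v|/h)^{\rho_k\wedge1}$.

Dudley's bound gives $E\|Z\|_\infty\lesssim\sqrt n$, so $P(\|Z\|_\infty>n)\le e^{-cn^2}$. On an $h_2$-cube $Q$, we have $E\|Z\|_{L^2(Q)}\lesssim|Q|^{1/2}$, and linear functionals of norm one have variance $O(h^d)$. Thus $\|Z\|_{L^2(Q)}\lesssim|Q|^{1/2}$ except with probability $e^{-cn^{2d}}$. There are at most $2^{nd}$ such cubes. By Borel–Cantelli, for all large $n$,

$$\|e_k\|_\infty\lesssim nh^{\rho_k},\qquad\int_Qe_k^2\lesssim|Q|h^{2\rho_k}\quad\text{for every $h_2$-cube }Q.\tag{13}$$

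For $1\le|\mu|<q$, the field $h^{|\mu|}\partial^\mu z_{k,h}$ has standard deviation $O(\sqrt n\,h^{|\mu|\wedge\rho_k})$ and frequencies at most $1/h$. The same supremum argument gives

$$h^{|\mu|}\|\partial^\mu z_{k,h}\|_\infty\lesssim n^{3/2}h^{|\mu|\wedge\rho_k}=o(h^{\rho_k|\mu|/q}).\tag{14}$$

By Kolmogorov's criterion, $z_k$ is also Hölder continuous of some positive order.

*Step 2: a lower bound on the paths.* For $h$-cubes $I$, set $W_{I,k}=h^{-\rho_k-d/2}\langle z_k,\varphi_I\rangle$. Any linear combination $v$ of the $\varphi_I$ satisfies $\|v\|_{H^{-t}(\mathbb R^d)}\asymp h^t\|v\|$ for $0<t<q$. The upper bound follows by duality from (8) and $\Pi_hv=0$. The lower bound follows from (10) and $\|v\|^2\le\|v\|_{H^t}\|v\|_{H^{-t}}$.

Assumption 3 gives

$$\operatorname{Var}\sum_k\langle z_k,v_k\rangle\asymp\sum_k\|v_k\|^2_{H^{-\rho_k-d/2}(\mathbb R^d)}.$$

Hence the covariance matrix of the whole array $(W_{I,k})$ has spectrum in a fixed interval $[c,C]$.

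An $h_2$-cube contains at least $n^{2d}$ cubes $I$. Apply the quadratic-form inequality to each entry of the average of $W_IW_I^\top$ over these cubes, where $W_I=(W_{I,k})_{k\ge1}$. A union bound and Borel–Cantelli show that, eventually, all these averages have smallest eigenvalue at least $c/2$. Since $\int_I(D_hf)^2\ge\langle f,\varphi_I\rangle^2$, we obtain

$$\int_Q\Big(D_h\sum_{k\ge1}a_kz_k\Big)^2\gtrsim|Q|\sum_{k\ge1}a_k^2h^{2\rho_k}\tag{15}$$

for every $h_2$-cube $Q$ and every $a\in\mathbb R^J$. The rest of the proof is deterministic.

*Step 3: proof of (11).* Write $\rho=\rho_k$, $w=\Phi(z_k)$ and $w_h=\Phi(z_{k,h})$. The chain rule and (14) give

$$|w-w_h|+h^q\sum_{|\mu|=q}|\partial^\mu w_h|\lesssim e_k+h^\rho,\qquad h^{|\mu|}\|\partial^\mu w_h\|_\infty\lesssim h^{\rho|\mu|/q}\quad(|\mu|<q).\tag{16}$$

A polynomial of bounded degree on $Q$ has supremum at most $C|Q|^{-1/2}$ times its $L^2(Q)$ norm. Splitting $f$ into $\Pi_{h_2}f$ and a remainder, we therefore get from (13) and (8)

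$$\|e_kf\|\lesssim h^\rho\|f\|+n^{1+2q}h^\rho\mathcal K(f,h)\lesssim h^\rho\|f\|+\mathcal K(f,h).\tag{17}$$

Abbreviate $\mathcal K=\mathcal K(f,h)$, and choose $v$ with $\|f-v\|+h^q\|v\|_{H^q}\le2\mathcal K$. Then $\|v\|\le3\|f\|$ and $\mathcal K(v,h)\le2\mathcal K$. Interpolation gives $h^i\|v\|_{H^i}\lesssim\|f\|^{1-i/q}\mathcal K^{i/q}$ for $0\le i\le q$. By (16) and Leibniz's rule,

$$\|wf-w_hv\|\lesssim\|(e_k+h^\rho)f\|+\mathcal K,$$

$$h^q\|w_hv\|_{H^q}\lesssim\sum_{i=0}^{q-1}(h^\rho\|f\|)^{i/q}\mathcal K^{1-i/q}+\|(e_k+h^\rho)v\|.$$

By (17), both are $O(\mathcal K+h^\rho\|f\|)$. This proves (11).

*Step 4: (15) also holds with $x_k$ in place of $z_k$.* Let $u_Q$ be the center of $Q$, and put $\Theta(t)=\Psi_k(t)-\Psi_k'(z_k(u_Q))t$. By Hölder continuity and (13), there is $\zeta>0$ such that $\Theta'=O(h^\zeta)$ on the interval spanned by the values of $z_k$ and $z_{k,h}$ on $Q$. The higher derivatives of $\Theta$ are bounded there. Hence, on $Q$,

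$$|\Theta(z_k)-\Theta(z_{k,h})|+h^q\sum_{|\mu|=q}|\partial^\mu\Theta(z_{k,h})|\lesssim nh^{\zeta+\rho_k}+o(h^{\rho_k}).$$

Here (14) handles the chain-rule terms with two or more derivative factors. Taylor's theorem on each $h$-cube now gives, uniformly in $Q$,

$$\|D_hx_k-\Psi_k'(z_k(u_Q))D_hz_k\|_{L^2(Q)}=o(|Q|^{1/2}h^{\rho_k}).$$

The claim follows because $|\Psi_k'(z_k)|$ is bounded away from zero on $\mathcal D$.

*Step 5: proof of (12).* By (13), (16) and the $L^\infty$ boundedness of $\Pi_h$, we have $\|x_k-\Pi_hx_k\|_\infty\lesssim nh^{\rho_k}$. The operator $D_h$ annihilates $(\Pi_hx_k)(\Pi_hf)$, so

$$\|D_h(x_kf)\|\lesssim\|f-\Pi_hf\|+nh^{\rho_k}\|f\|.\tag{18}$$

Let $\bar g_k$ be obtained by averaging $\Pi_{h_4}g_k$ over each $h_2$-cube. By (8), Poincaré's inequality and the inverse inequality for polynomials,

$$\|g_k-\bar g_k\|\lesssim n^{4q}\mathcal K(g_k,h)+n^{-2}\|g_k\|.$$

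Apply (18) to $f=g_k-\bar g_k$, noting that $\Pi_h\bar g_k=\bar g_k$. This yields

$$\|D_h\{x_k(g_k-\bar g_k)\}\|+h^{\rho_k}\|g_k-\bar g_k\|\lesssim\mathcal K(g_k,h)+n^{-1}h^{\rho_k}\|g_k\|.$$

Summing Step 4 over cubes gives $\sum_{k\ge1}h^{\rho_k}\|\bar g_k\|\lesssim\|D_h\sum_{k\ge1}x_k\bar g_k\|$. Also $\|D_hg_0\|\lesssim\mathcal K(g_0,h)$. Therefore

$$\sum_{k\ge1}h^{\rho_k}\|g_k\|\lesssim\|D_hF_g\|+\sum_{k\ge0}\mathcal K(g_k,h)+n^{-1}\sum_{k\ge1}h^{\rho_k}\|g_k\|.$$

For large $n$, the last term can be moved to the left side. ∎

**Lemma A.3 (Sampling).** *Put $\eta_l=1\wedge(2^l/N)^{1/2}$. Under Assumptions 2 and 3, almost surely for all large $N$,*

$$\|g\|_l\asymp\|g\|_{\mathcal H}+\|F_g\|/\eta_l\qquad\text{uniformly in }g\in\mathcal H\text{ and }l\ge0 .$$

*Proof.* Condition on the fields. For some $\zeta\in(0,1)$, every $x_k$ is $\zeta$-Hölder and every $H^{s_k}$ embeds in $C^\zeta$. Comparing $F_g$ with its averages on $h$-cubes gives $\|F_g\|_\infty\lesssim h^{-d/2}\|F_g\|+h^\zeta\|g\|_{\mathcal H}$. Taking $h\asymp N^{-1/(2d)}$, we find $a>0$ such that

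$$\|F_g\|_\infty^2+N^{-1}\|g\|_{\mathcal H}^2\lesssim N^{-a}\big(N\|F_g\|^2+\|g\|_{\mathcal H}^2\big).\tag{19}$$

Let $\mathcal V\subset\mathcal H$ be spanned, in each component, by the kernel sections at a grid of mesh $N^{-1/\zeta}$. Its dimension is polynomial in $N$. Apply the matrix concentration inequality on $\mathcal V$ to the quadratic forms $F_g(u_i)^2+N^{-1}\|g\|_{\mathcal H}^2$, normalized by the mean of their sum. By (19), outside an event of probability $N^Ce^{-cN^a}$,

$$|Xg|^2+\|g\|_{\mathcal H}^2\asymp N\|F_g\|^2+\|g\|_{\mathcal H}^2\tag{20}$$

on $\mathcal V$. These probabilities are summable.

An element $g\perp\mathcal V$ vanishes on the grid, so $\|F_g\|_\infty\lesssim N^{-1}\|g\|_{\mathcal H}$. Orthogonal decomposition therefore extends (20) to $\mathcal H$. To finish, multiply (20) by $2^{-l}$ and add $\|g\|_{\mathcal H}^2$. When $2^l>N$, also use $\|F_g\|\lesssim\|g\|_{\mathcal H}$. ∎

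The next two lemmas hold for almost every realization under Assumption 3. In their proofs we omit the argument $\eta$ from $A_k$ and $\bar A_t$.

**Lemma A.4 (Stability).** *If $\|g\|_{\mathcal H}\le1$ and $\|F_g\|\le\eta\le1$, then $\|g_k\|\lesssim A_k(\eta)$ for every $k$.*

*Proof.* The case $k=0$ is trivial. For the others, use induction on $s_k$. Fix $t\in\mathcal S$ with $t\le s_k$. Form $g'$ from $g$ by setting to zero every component with $s_i<t$. The induction hypothesis and the boundedness of the covariates give $\|F_{g'}\|\lesssim\bar A_t$.

Apply (12) to $g'$, multiply by $h^{-t}$, square, and sum over $h\ge\bar A_t^{1/t}$. By (8) and (9),

$$\|g_k\|^2\,\omega_{\rho_k,t}(\bar A_t)^{-2}\lesssim\bar A_t^{-2}\|F_{g'}\|^2+\sum_{i:s_i\ge t}\|g_i\|_{H^t}^2\lesssim1 .$$

Minimizing over $t$ proves the claim. ∎

**Lemma A.5 (Cascade).** *There is $\delta_0>0$ with the following property. Let $p\ne j$, $\eta\in(0,1]$ and $0<\delta\le\delta_0\wedge A_j(\eta)\wedge A_p(\eta)$. Then $\mathcal H$ has a subspace of dimension $\gtrsim\delta^{-d/(s_j\vee s_p)}$ on which*

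$$\|g\|_{\mathcal H}+\|F_g\|/\eta\lesssim\delta^{-1}\big(\|g_j\|\wedge\|g_p\|\big).$$

*Proof.* By symmetry, assume $s_p\le s_j$. Almost surely no covariate vanishes at the center of $\mathcal D$. Choose a closed interior cube $Q_0$ around that point on which none vanishes, and let $Q_1$ be the concentric cube of half the side. For $k\ge1$, the function $1/x_k$ agrees on $Q_0$ with a smooth function of $z_k$. Thus (11) applies to both multiplication and division by $x_k$, for functions supported in $Q_0$.

*Step 1: an envelope.* Choose a scale $h_*\asymp\delta^{1/s_j}$, and define

$$r(h)=\delta\min\{1,(h/h_*)^q\}+\sum_{k\ge1}(A_k\wedge\delta)h^{\rho_k}.$$

We claim that, for $t\in\mathcal S$ with $t\le s_j$,

$$\sum_{h'\ge h}h'^{-2t}r(h')^2\lesssim1\qquad\text{whenever }h^t\gtrsim\bar A_t\wedge\delta.\tag{21}$$

If $h^t\gtrsim\delta$, this follows from $r\lesssim\delta$. Suppose instead that $h^t\gtrsim\bar A_t$. The first term of $r$ contributes $O(\delta^2h_*^{-2t})=O(1)$. By (9), term $k$ contributes $O(A_k^2\,\omega_{\rho_k,t}(\bar A_t)^{-2})$.

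It remains to check that $A_k\le\omega_{\rho_k,t}(\bar A_t)$. For $t\le s_k$, this is part of (6). For $t>s_k$, it follows from $A_k\le\bar A_t$ and $a\le\omega_{\rho,t}(a)$. This proves (21).

*Step 2: smoothing.* Let $S_h$ be convolution at scale $h$ with a smooth kernel supported in the unit ball, having integral one and vanishing moments of orders $1,\dots,q-1$. For $f$ supported in $Q_0$,

$$\|f-S_hf\|+h^q\|S_hf\|_{H^q}\lesssim\mathcal K(f,h).\tag{22}$$

To see this, multiply a near-minimizer $v$ for $\mathcal K(f,h)$ by a fixed interior cutoff equal to one on $Q_0$, so that $v\in H^q(\mathbb R^d)$. Then use $\|v-S_hv\|\lesssim h^q\|v\|_{H^q}$, the bound $\|S_h(f-v)\|_{H^q}\lesssim h^{-q}\|f-v\|$, and the boundedness of $S_h$ on $L^2$ and $H^q$.

By (22), $\mathcal K(S_hf,h')\lesssim\mathcal K(f,h')$ for $h'\ge h$, and $\mathcal K(S_hf,h')\lesssim(h'/h)^q\mathcal K(f,h)$ for $h'<h$. Consequently, for all $h'$ and $0<t<q$,

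$$\mathcal K(S_hf,h')\lesssim\mathcal K(f,h'),\qquad\|S_hf\|_{H^t}^2\lesssim\sum_{h'\ge h}h'^{-2t}\mathcal K(f,h')^2.\tag{23}$$

*Step 3: one cancellation.* Let $g$ have residual $f=F_g$ supported in $Q_0$. A *cancellation with index $m$ at scale $h$* subtracts $S_h(f/x_m)$ from $g_m$. The new residual is

$$f'=x_m(I-S_h)(f/x_m).$$

This operation is linear and enlarges supports by at most $h$. Both $f'$ and the change in $g_m$ have $L^2$ norm at most $C_0\|f\|$, with $C_0$ independent of $h$.

We will start from functions supported in $Q_1$ and make at most $J+2$ cancellations, all at scales $O(\delta^{1/s_j})$. For small $\delta_0$, all supports therefore stay in $Q_0$.

Suppose that $\mathcal K(f,\cdot)\lesssim r$ and $\|f\|\lesssim A_m\wedge\delta$. Then (11) gives $\mathcal K(f/x_m,\cdot)\lesssim r$; for $m=0$ this is trivial. Using (22), (23), and (11) once more, we get

$$\|f'\|\lesssim r(h),\qquad\mathcal K(f',\cdot)\lesssim r.\tag{24}$$

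Suppose also that $s_m\le s_j$ and $h^{s_m}\gtrsim\bar A_{s_m}\wedge\delta$. Then (21) and (23) give

$$\|S_h(f/x_m)\|_{H^{s_m}}\lesssim1,\qquad\|f'\|\lesssim h^{s_m}.\tag{25}$$

*Step 4: starting the cascade.* Let $V$ be the span of the $\varphi_I$ over $h_*$-cubes $I\subset Q_1$. Then $\dim V\gtrsim\delta^{-d/s_j}$. Take $v\in V$ with $\|v\|=\delta$, set $g_j=v$, and set the other components to zero. By (10), $\|v\|_{H^{s_j}}\lesssim1$ and $\mathcal K(v,\cdot)\lesssim r$. Since $\delta\le A_j$, (11) gives $\mathcal K(x_jv,\cdot)\lesssim r$.

Cancel with index $p$ at the largest scale $h\le\theta\delta^{1/s_p}$, where $\theta\in(0,1)$ is to be fixed. Since $\delta\le A_p$, (24) applies and gives

$$\|f'\|\le C\delta\Big(\theta^q+\sum_{k\ge1}\theta^{\rho_k}\Big),$$

with $C$ independent of $\theta$. At this point $x_pg_p=f'-x_jv$.

Any further $J+1$ cancellations change each component in $L^2$ by at most a fixed multiple of $\|f'\|$. We can thus fix $\theta$ so small that $\|g_j\|\wedge\|g_p\|\gtrsim\delta$, both now and after those cancellations. With $\theta$ fixed, (25) gives $\|g\|_{\mathcal H}\lesssim1$.

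*Step 5: descending through the smoothness values.* Put $\bar A_t^+=\max(\{\eta\}\cup\{A_i:s_i\le t\})$. Visit the values $t\in\mathcal S$ with $t\le s_p$ in decreasing order. We maintain the following bounds on arrival at $t$:

$$\|g\|_{\mathcal H}\lesssim1,\qquad\mathcal K(F_g,\cdot)\lesssim r,\qquad\|F_g\|\lesssim\bar A_t^+\wedge\delta .$$

They hold at $t=s_p$ because $\delta\le A_p\le\bar A^+_{s_p}$.

If $\bar A_t\ge\bar A_t^+\wedge\delta$, do nothing. Otherwise $\bar A_t<\delta$, and $\bar A_t^+=A_m$ for some $m$ with $s_m=t$. In that case, cancel with index $m$ at a scale $h\asymp\bar A_t^{1/t}$. Both (24) and (25) apply.

In either case the first two bounds persist, and now $\|F_g\|\lesssim\bar A_t\wedge\delta$. The number $\bar A_t$ equals $\bar A_{t'}^+$ at the next smaller value $t'$, and it equals $\eta$ when $t=\min\mathcal S$. The final tuple therefore satisfies

$$\|g\|_{\mathcal H}\lesssim1,\qquad\|F_g\|\lesssim\eta,\qquad\|g_j\|\wedge\|g_p\|\gtrsim\delta .$$

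The indices and scales used do not depend on $v$. Hence $v\mapsto g$ is linear and injective on $V$, and its image is the required subspace. ∎

### A.2 Proofs of the Main Results

**Proof of Proposition 3.1.** (a) Let $Tv$ be the $j$th surface of a least squares fit to $v\in\mathbb R^N$. Since $\mu_j>0$, the map $T$ is well defined and linear. Its squared norm is at most $1/(N\mu_j)$, and its rank is at most $K_j$. We have

$$\tilde\beta_j-g_j=TX(\beta-g)+T\epsilon+(\tilde\beta_j-\check\beta_j).$$

After multiplication by $N\mu_j$, the three mean squared norms are at most $|X(\beta-g)|^2$, $\tau^2K_j$ and $E\Delta$. The last bound is Lemma A.1.

(b) Choose $f_N\in\mathcal V_0$ with $\|x_1-f_N\|\to0$. Let $\alpha$ represent $(-f_N,1,0,\dots,0)$, and obtain $\alpha'$ by setting its intercept block to zero. Since $|\alpha|\ge|\alpha'|$, Rayleigh quotients bound the eigenvalue ratio by

$$\frac{\sum_i\{x_1(u_i)-f_N(u_i)\}^2}{\sum_ix_1(u_i)^2}.$$

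This tends to zero in probability, by Markov's inequality and the law of large numbers. ∎

**Proof of Theorem 3.2.**

*Upper bound.* By construction, $\|(I-P_l)g_j\|\le\sigma_l\|g\|_l$ for all $g\in\mathcal H$. The same bound holds for $P_{l+1}-P_l$, which has rank below $2^{l+1}$. Put $T_l=(2^l+X^*X)^{-1}X^*$. Then

$$\|\beta-T_lX\beta\|_l^2=\langle\beta,(I+2^{-l}X^*X)^{-1}\beta\rangle_{\mathcal H}\le R^2,\qquad\|T_lv\|_l^2=2^{-l}v^\top XT_lv\le2^{-l}|v|^2.\tag{26}$$

The map $v\mapsto(P_{l+1}-P_l)(T_lv)_j$ thus has squared norm at most $2^{-l}\sigma_l^2$, and squared Hilbert–Schmidt norm at most $2\sigma_l^2$. Lemma A.1 and Assumption 1 give $E\|\hat\beta^{(l)}-T_ly\|_l^2\le\bar\Delta$. Combining bias, noise and training error,

$$E\|(P_{l+1}-P_l)(\hat\beta_j^{(l)}-\beta_j)\|^2\le2(R^2+2\tau^2+\bar\Delta)\sigma_l^2 .$$

Since $\|X\|^2\le\operatorname{tr}\mathbf G\le2^L$, we also have $\|(I-P_L)\beta_j\|^2\le2R^2\sigma_L^2$. These error components are orthogonal, and adding them gives the upper bound in (7).

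*Lower bound.* We use Assouad's argument. Fix $l$, and put $m=2^l$ and $a=R\wedge\tau$. Let $g^{(1)},\dots,g^{(m)}$ be the leading right singular vectors, orthonormal for $\|\cdot\|_l$. For independent uniform signs $\varsigma_i$, set

$$\beta=am^{-1/2}\sum_{i=1}^m\varsigma_ig^{(i)}.$$

Then $\|\beta\|_{\mathcal H}\le\|\beta\|_l\le R$. Flipping sign $i$ moves the mean of $y$ by $2am^{-1/2}|Xg^{(i)}|\le2\tau$. Even with the other signs known, any guess of $\varsigma_i$ is wrong with probability at least $P\{N(0,1)>1\}>1/7$.

Given an estimator, guess $\varsigma_i$ from the sign of its coefficient on $\phi_{l,i}$. Each wrong guess contributes at least $a^2\sigma_l^2/m$ to the loss. Summing over $i$ proves the lower bound in (7).

*Comparison.* The constraint $\Pi_hg_j=0$ has codimension $O(h^{-d})$. By (8), it implies $\|g_j\|\lesssim h^{s_j}\|g\|_l$. The min–max principle therefore gives

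$$\sigma_{l,m}\le Cm^{-s_j/d},\tag{27}$$

uniformly over designs. Together with the lower bound in (7), this yields

$$\sum_l\sigma_l^2\lesssim\sum_l\min\{\mathcal R_{N,j},2^{-2ls_j/d}\}\lesssim\mathcal R_{N,j}\log(e+1/\mathcal R_{N,j}).\qquad∎$$

**Proof of Theorem 3.3.**

*Bounds on the singular values.* Work on the event of Lemma A.3, and put

$$b_{l,k}=2^{-ls_k/d}\wedge A_k(\eta_l).$$

Impose $\Pi_hg_k=0$ for all $k$, at the finest scale for which this amounts to fewer than $2^l$ constraints. If there is no such scale, impose nothing; in that case $2^l$ is bounded. On the resulting subspace, (8) and Lemmas A.3 and A.4 show that $\|g\|_l\le1$ implies $\|g_k\|\lesssim b_{l,k}$ for every $k$. By the min–max principle,

$$\sigma_l\lesssim b_{l,j}.\tag{28}$$

If $x_j$ has no zero, then also $\|g_j\|\lesssim\|F_g\|+\sum_{p\ne j}\|g_p\|$. In that case,

$$\sigma_l\lesssim(2^{-ls_j/d}\wedge\eta_l)+\max_{p\ne j}(b_{l,j}\wedge b_{l,p}).\tag{29}$$

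The reverse of (29) holds whether or not $x_j$ has zeros. For the first term, let only $g_j$ be nonzero, and let it range over the span of at least $2^l$ functions $\varphi_I$ at a scale of order $2^{-l/d}$. By (10) and Lemma A.3, $\|g\|_l\lesssim(2^{ls_j/d}+\eta_l^{-1})\|g_j\|$ on this space.

For the second term, apply Lemma A.5 with $\eta=\eta_l$ and $\delta=c(b_{l,j}\wedge b_{l,p})$. Choose the constant $c$ so small that $\delta\le\delta_0$ and the subspace has dimension at least $2^l$. We conclude that

$$\sigma_l\gtrsim(2^{-ls_j/d}\wedge\eta_l)+\max_{p\ne j}(b_{l,j}\wedge b_{l,p}).\tag{30}$$

*Part (i).* We show that $A_k(\eta)\to0$ as $\eta\to0$ if $\rho_k\le s^*$, and that $A_k\equiv1$ otherwise.

Every index with $s_k<s^*$ has $\rho_k\le s_k$. Taking $t=s_k$ in (6) shows inductively that $A_k\to0$ for these indices. Hence $\bar A_{s^*}\to0$. Taking $t=s^*$ then gives $A_k\to0$ for every remaining index with $\rho_k\le s^*$.

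Some index $m$ has $s_m=s^*<\rho_m$, and (6) gives $A_m\equiv1$. Thus $\bar A_t\equiv1$ for $t>s^*$. If $\rho_k>s^*$, every term in the minimum defining $A_k$ therefore equals one.

For fixed $l$, $\eta_l\to0$ as $N\to\infty$. Consistency now follows from (7), (27) and dominated convergence, using (28) for slopes and (29) for the intercept. The negative statements follow from (7) and (30) at $l=0$, since $A_0\equiv1$.

*The order of $A_k$.* Call a nondecreasing function $A:(0,1]\to(0,1]$ *slow* if $A(\eta)\ge\{\log(e/\eta)\}^{-1/2}$ and $A(\eta^2)\gtrsim A(\eta)$.

Each $\omega_{\rho,t}$ is nondecreasing and satisfies $\omega_{\rho,t}(a)\ge a$, and $\omega_{\rho,t}(a)/a$ is nonincreasing. It therefore maps slow functions to slow functions. If instead $\bar A_t\asymp\eta^\gamma$ with $\gamma>0$, then $\omega_{\rho,t}(\bar A_t)$ is of order $\eta^{\gamma(1-\rho/t)}$ for $\rho<t$, and it is slow for $\rho\ge t$. Comparing (4) with (6), induction shows that $A_k\asymp\eta^{\gamma_k}$ if $\gamma_k>0$, and that $A_k$ is slow if $\gamma_k=0$.

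*Part (ii).* For $s,\gamma>0$, the sequence $2^{-ls/d}\wedge\eta_l^\gamma$ first increases and then decreases geometrically in $l$. Its largest square and its sum of squares are both of order

$$N^{-2/(2/\gamma+d/s)}.\tag{31}$$

When $\kappa_j<\infty$, every term in (29) and (30) has this form, with $(s,\gamma)=(s_j,1)$ or $(s_j\vee s_p,\gamma_j\vee\gamma_p)$. Thus (7) and (30) give the lower bound. If $x_j$ has no zero, (7) and (29) give the matching upper bound.

Whenever $\gamma_j>0$, (28) gives the upper bound (31) with $(s,\gamma)=(s_j,\gamma_j)$. If some $p\ne j$ has $s_p\le s_j$ and $\gamma_p\le\gamma_j$, then $\kappa_j=2/\gamma_j+d/s_j$, so this bound also matches.

*Part (iii).* The function $A=\max_{p\ne j}(A_j\wedge A_p)$ is now slow. The lower bound follows from (7) and (30) at $l=0$.

For the upper bound, take $2^l\asymp\sqrt N$. For a slope, $A=A_j$, and Lemmas A.3 and A.4 give $\sigma_{l,1}\lesssim A(\eta_l)$. The same holds for the intercept, because $\|g_0\|\lesssim\|F_g\|+\sum_{p\ge1}\|g_p\|$. By (26), (27) and Lemma A.1,

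$$E\|\hat\beta_j^{(l)}-\beta_j\|^2\lesssim\sigma_{l,1}^2+2^{-l}\sum_m\sigma_{l,m}^2\lesssim A(\eta_l)^2+N^{-1/2}.$$

The series is uniformly bounded because $s_j>d/2$. Since $A$ is slow and $\eta_l\asymp N^{-1/4}$, the right side is $O(A(N^{-1/2})^2)$. ∎
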